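# Hölder subregularity, tameness and the solving of inclusions at a quadratic rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider finite dimensional inclusions that have a solution in a compact box and are accessible only through the values of a continuous residual. We assume that the residual is definable in a polynomially bounded o-minimal structure, that is, in one whose closed mappings are all metrically subregular of some order $q>0$. We give a single derivative-free iteration which converges to a solution from every starting point and squares the residual at each step. Each step takes a bounded number of evaluations; the bound depends on the problem and is not explicit. No smoothness, convexity, isolatedness of solutions or lower bound on $q$ is needed. Among o-minimal structures containing the globally subanalytic sets the hypothesis is also necessary: either accuracy $\varepsilon$ always costs $O(\log\log(1/\varepsilon))$ evaluations, or every deterministic method needs at least a multiple of $(\log(1/\varepsilon))^{1/3}$ on some regular scalar equation.

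**MSC:** 49J53, 49J40, 65K15, 03C64

**Keywords:** Metric subregularity of order $q$ • Variational inclusions • O-minimal structures • Derivative-free methods • Order of convergence

## 1. Introduction

Error bounds with an exponent are common because of an inequality proved by Łojasiewicz for analytic functions and later extended to subanalytic ones. We recall it in the following form (see [7]).

**Łojasiewicz inequality.**
*Let $g$ and $h$ be continuous subanalytic functions on a compact subanalytic set, and suppose that $g$ vanishes wherever $h$ does. Then $|g|\le\kappa|h|^q$ for some $\kappa,q>0$.*

Its counterpart for set-valued mappings is the following property.

**Definition 1.1.**
A mapping $F:\mathbb R^n\rightrightarrows\mathbb R^m$ is *$[q]$-metrically subregular at $\bar x$ for $\bar y\in F(\bar x)$* if, for some $\kappa>0$ and all $x$ near $\bar x$,
$$d\big(x,F^{-1}(\bar y)\big)\le\kappa\,[d(\bar y,F(x))]^q .$$

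Gaydu, Geoffroy and Jean-Alexis [11] asked whether this property allows one to solve inclusions quickly. They considered $0\in f(x)+G(x)$ and assumed that $f$ has approximations $a(z,\cdot)$ with error $O(\|x-z\|^\mu)$. When $\mu q>1$ and a smallness condition on the constants holds, they obtained sequences converging with order $\mu q$ to a possibly nonisolated solution. Fischer [10] had treated $q=1$.

Two restrictions remain in [11]. The next iterate is selected by means of a projection onto the unknown solution set. More seriously, an approximation of order $\mu>1/q$ must be supplied. The exponent given by the Łojasiewicz inequality can be arbitrarily small, and for nonsmooth data known only through their values no such approximation is at hand.

Later methods are implementable, but each has a restriction of a similar kind. The Levenberg–Marquardt method of [1] and the proximal Newton methods of Lee and Wright [16] need a Jacobian, and their superlinear rates require $q>1/2$. Bolte, Daniilidis and Lewis [2] showed that locally Lipschitz tame mappings are semismooth, which gives superlinear convergence when the generalized Jacobians are invertible. Charisopoulos and Davis [4] removed invertibility under a sharpness assumption, which amounts to $q=1$. Gebken and Ulbrich [12] allow higher-order growth in nonsmooth minimization by using higher derivatives. Deflation [18] and Puiseux extrapolation [14] treat isolated singular solutions of polynomial or analytic equations.

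We show that for tame problems both restrictions of [11] can be removed. Let the inclusion be given by a continuous *residual* $\varphi\ge0$ on a box, which vanishes exactly at the solutions and has at least one zero. Suppose that $\varphi$ belongs to an o-minimal structure whose closed mappings are all subregular of some order. Then one iteration, the same for all such problems in a given dimension, converges to a solution from any starting point and satisfies
$$\varphi(x_{k+1})\le\varphi(x_k)^2$$
at the cost of a bounded number of values of $\varphi$ per step (Theorem 3.4). It has no memory and no knowledge of $q$ or of the structure, and it has a version for inexact values. Conversely, consider an o-minimal structure that contains the globally subanalytic sets and one closed mapping that is not subregular of any order at some point. Then no deterministic method has R-order greater than one on all of its problems (Theorem 4.2). Among these classes of problems, Hölder subregularity is therefore exactly the condition for convergence with an order greater than one.

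The data need not have Puiseux expansions, so extrapolation along a curve is not available. Our proof instead eliminates the variables one at a time, and shows that whatever stops the progress in one variable yields a measurable quantity depending on the others. As in [11], the result concerns what is possible. The bound on the work per step comes from a compactness argument, and we make no claim of practical efficiency.

Section 2 relates subregularity to polynomial boundedness and describes definable functions at small scales. Section 3 presents the method and its convergence. Section 4 contains the lower bounds and the characterization.

### Notation

We use the maximum norm. We set $Q=[0,1]^n$ and denote by $\Pi$ the coordinatewise projection onto $Q$. Any compact box with interior can be rescaled to $Q$.

## 2. Tame mappings and $[q]$-metric subregularity

An *o-minimal structure* is a family of subsets of the spaces $\mathbb R^k$, called *definable* sets, with the following properties. It contains the semialgebraic sets, it is stable under Boolean operations, products and projections, and its subsets of $\mathbb R$ are finite unions of points and intervals. A mapping is definable if its graph is. We use the basic theory freely [5, 7].

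The structure is *polynomially bounded* if each definable $h:\mathbb R\to\mathbb R$ is $O(t^k)$ at $+\infty$ for some $k$. The semialgebraic and the globally subanalytic sets are examples. Larger ones contain all real powers [19], convergent generalized series such as $\sum_j2^{-j}t^{2-1/j}$ on $[0,1]$ [8], or nowhere analytic smooth functions [21]. The next statement combines known results.

**Proposition 2.1 (Characterizations of polynomial boundedness).**
*For an o-minimal structure the following assertions are equivalent.*

(i) *Every definable mapping with closed graph is, at each point of its graph, $[q]$-metrically subregular for some $q>0$.*

(ii) *The exponential function is not definable.*

(iii) *The structure is polynomially bounded.*

**Proof.** (i) ⇒ (ii). The function $\exp(-1/x^2)$, extended by $0$, is not subregular of any order at $0$.

(ii) ⇒ (iii). This is Miller's growth dichotomy [20].

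(iii) ⇒ (i). The Łojasiewicz inequality holds for continuous definable functions in every polynomially bounded structure [7, 4.14]. Apply it on a closed ball around $\bar x$ to $g(x)=d(x,F^{-1}(\bar y))$ and $h(x)=d((x,\bar y),\operatorname{gph}F)$, and note that $h(x)\le d(\bar y,F(x))$. □

Our main tool is the following preparation theorem. We denote by $\Lambda$ the field of those $\lambda\in\mathbb R$ for which $t\mapsto t^\lambda$ is definable on $(0,\infty)$.

**Theorem 2.2 (van den Dries and Speissegger [9, Theorem 2.1]).**
*Let $g:\mathbb R^{k+1}\to\mathbb R$ be definable in a polynomially bounded o-minimal structure. Then $\mathbb R^{k+1}$ is covered by finitely many definable sets on each of which*
$$g(x,y)=c(x)\,|y-\theta(x)|^\lambda\,u(x,y),\qquad y\ne\theta(x),\qquad \tfrac12\le u\le2,$$
*with $\lambda\in\Lambda$ and $c,\theta,u$ definable.*

For the rest of this section we fix a polynomially bounded o-minimal structure generated by one function, $\mathcal R=(\mathbb R,+,\cdot,<,\varphi)$. By Theorem 2.2, a definable family of functions contains only finitely many power functions, and these are ordered by their values at $2$. Hence every $t^\lambda$ with $\lambda\in\Lambda$ is definable without parameters, and $\Lambda$ is countable.

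Let $\mathbb R^*$ be an ultrapower of $\mathbb R$ along a nonprincipal ultrafilter on $\mathbb N$. Ultraproducts of sets or functions are called *internal*. We need two standard facts [13]. First-order statements transfer to $\mathbb R^*$ (Łoś's theorem). A countable cover of an internal set by internal sets has a finite subcover (*saturation*).

For a finite tuple $a$ in $\mathbb R^*$, let $K(a)$ be the set of values at $a$ of the functions definable in $\mathcal R$ without parameters. It is a countable field and, by definable choice, an elementary substructure of $\mathbb R^*$. Below, $K$ is a field of this form. A function $h:\mathbb R^*\to\mathbb R^*$ is *$K$-definable* if it is definable with parameters in $K$. There are countably many such functions. Partial functions are extended by $0$.

**Lemma 2.3.**
*Let $h$ be $K$-definable. There are a nonempty finite set $\Theta\subset K$ and a real $C$ such that, on each of the open intervals into which $\Theta$ divides $\mathbb R^*$, the function $h$ is $C^1$, is constant or strictly monotone, and satisfies*
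$$h(y)=c\,|y-\theta|^\lambda u(y),\qquad c\in K,\quad\theta\in\Theta,\quad\lambda\in\Lambda,\quad\tfrac12\le u\le2, \tag{1}$$
$$|h'(y)|\le C\,|h(y)|/d(y,\Theta). \tag{2}$$

**Proof.** Write $h=g(a,\cdot)$ with $g$ definable without parameters and $a$ in $K$. By Theorem 2.2, all the functions $g(x,\cdot)$ have the form (1) on a bounded number of intervals, with exponents from a fixed finite list. This is a first-order statement without parameters, so it holds in $K$, and its witnesses in $K$ also work in $\mathbb R^*$.

Enlarge $\Theta$ so that on each interval $h$ is constant or strictly monotone, $u$ is $C^1$, and $u'$ is monotone and of constant sign. Put $d=d(y,\Theta)$. Then $|u'|\ge|u'(y)|$ on $(y-d,y)$ or on $(y,y+d)$, so $|u'(y)|\,d\le3/2$. This gives (2), with $C$ the largest of the numbers $|\lambda|+3$. □

Fix a positive infinitesimal $r\in\mathbb R^*$. We measure sizes on the scale of the powers of $r$ by
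$$v(a)=\text{the standard part of }\ \frac{\log|a|}{\log r}\ \in[-\infty,+\infty],\qquad v(0)=+\infty .$$
One has $v(ab)=v(a)+v(b)$ whenever the sum is defined. Also $v(a+b)\ge\min\{v(a),v(b)\}$, with equality if $v(a)\ne v(b)$. Nonzero real numbers have $v=0$. Set $\mathfrak m=\{a: v(a)>0\}$, and write $a\sim b$ if $a=b(1+e)$ with $e\in\mathfrak m$.

Given $\tau\in(0,+\infty]$, we say that a property holds *for $t$ near the level $\tau$* if, for some real $\tau_0<\tau$, it holds on the convex set
$$A(\tau_0,\tau)=\{t>0:\ \tau_0<v(t)<\tau\}.$$
The next proposition is a form of the valuation property underlying [9]. We prove the version that we need.

**Proposition 2.4.**
*Let $h$ be $K$-definable and let $\Theta$ be as in Lemma 2.3.*

(i) *If $v(y-y')>v(y-\theta)$ for all $\theta\in\Theta$, then $h(y')\sim h(y)$.*

(ii) *Let $\theta\in K$ and $\tau\in(0,+\infty]$. There are $a\in K$, $\lambda\in\Lambda$ and a real $C$ such that, for $t$ near the level $\tau$, the function $h$ is $C^3$ around $\theta+t$ and*
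$$h(\theta+t)\sim a\,t^\lambda,\qquad |t^kh^{(k)}(\theta+t)|\le C\,|h(\theta+t)|\quad(k=1,2,3). \tag{3}$$

**Proof.** (i) The ratio $\eta=|y-y'|/d(y,\Theta)$ lies in $\mathfrak m$. Either $h$ vanishes between $y$ and $y'$, or (2) gives $|\log(h(y')/h(y))|\le2C\eta$.

(ii) Take any $b\in\mathbb R^*$. For $t$ near the level $\tau$ we have $b/t\in\mathfrak m$ if $v(b)\ge\tau$, and $t/b\in\mathfrak m$ if $v(b)<\tau$. Thus $|t-b|\sim t$ or $|t-b|\sim|b|$, and in both cases $|t-b|\ge t/2$. So, given any finite set, $\theta+t$ stays in one interval of its complement, at distance at least $t/2$ from it.

The bounds on the derivatives now follow from (2), applied to $h,h',h''$. From (1) we get $h(\theta+t)=a\,t^\lambda w(t)$ near the level $\tau$, with $a\in K$, $\lambda\in\Lambda$ and $1/3\le w\le3$. We may assume $a\neq0$, so that $w$ is $K$-definable. It remains to find $b\in K$ with $w(t)\sim b$.

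For a suitable $\tau_0$, the set $A=A(\tau_0,\tau)$ lies in one of the intervals given by Lemma 2.3 for $w$. If $w$ is constant there, its value is in $K$. Otherwise we apply Lemma 2.3 to the inverse of $w$ on that interval. After increasing $\tau_0$ we obtain
$$t=c\,|w(t)-b|^{\lambda'}u\quad\text{on }A,\qquad b,c\in K,\quad \tfrac12\le u\le2 .$$
Since $v(t)$ is not constant on $A$, we have $\lambda'\ne0$ and $|b|\le6$. Hence $|w-b|\le9$ on $A$. Given $t\in A$, choose $t'\in A$ with $(v(t)-v(t'))/\lambda'>0$. Then $|w(t)-b|$ is at most a real multiple of $(t/t')^{1/\lambda'}|w(t')-b|$, which lies in $\mathfrak m$. So $w(t)\sim b$. □

## 3. Successive approximations of tame inclusions

### Problem statement

We wish to solve
$$0\in F(x),\qquad x\in Q, \tag{4}$$
and we denote the solution set by $S$. A *residual* for (4) is a continuous function $\varphi:Q\to[0,\infty)$ with $\varphi^{-1}(0)=S$. Any $F$ with nonempty closed graph has the residual $d((x,0),\operatorname{gph}F)$, which appears in Kummer's characterization of Hölder calmness [15]. For $F=f+G$, with $f$ continuous and $G$ closed, one may take $d((x,-f(x)),\operatorname{gph}G)$. For a variational inequality over a closed convex set one may take the natural residual. Each of these is definable when the data are.

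Throughout this section we assume:

**(H)** *The set $S$ is nonempty, and the residual $\varphi$ is definable in a polynomially bounded o-minimal structure.*

We extend $\varphi$, and any approximation of it, to $\mathbb R^n$ by composition with $\Pi$. The structure generated by $\varphi$ is polynomially bounded, so Section 2 applies. The Łojasiewicz inequality on $Q\times Q$ gives $H,\alpha>0$ with
$$|\varphi(x)-\varphi(x')|\le H\|x-x'\|^\alpha\qquad\text{for all}\quad x,x'. \tag{5}$$

### Iterative procedure for solving (4)

An *expression* is a finite formula built from variables, rational constants and the powers $r^s$, $s\in\mathbb Q$, by the four arithmetic operations and by applications of an $n$-ary function symbol $\tilde\varphi$. Division by zero returns $0$. Fix an enumeration $E_1,E_2,\dots$ of all $n$-tuples of expressions in $n$ variables.

Given $x\in Q$, $r\in(0,1/2]$ and a function $\tilde\varphi$ on $Q$, the $i$-th *candidate* is $z_i=\Pi(E_i(x))$. It is *accepted* if
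$$\tilde\varphi(z_i)\le r^2/2\qquad\text{and}\qquad\|z_i-x\|\le i\,r^{1/i}. \tag{6}$$
Each candidate recurs with arbitrarily large indices, since one may add $0$ to an expression. We call $(x,r,\tilde\varphi)$ *admissible* if
$$\min\{\varphi(x),1/2\}\le r\qquad\text{and}\qquad|\tilde\varphi-\varphi|\le r^4\ \text{ on }Q.$$
Apart from this bound, the evaluation errors are arbitrary. For an admissible triple, an accepted candidate satisfies $\varphi(z_i)\le r^2$.

The method starts from any $x_0\in Q$ and any $r_0$ between $\min\{\varphi(x_0),1/2\}$ and $1/2$. For $k=0,1,2,\dots$ it stops if $r_k=0$, and otherwise proceeds as follows.

1. Using values of $\varphi$ with error at most $r_k^4$, let $x_{k+1}$ be the first accepted candidate for $(x_k,r_k)$.
2. Choose $r_{k+1}$ with $\varphi(x_{k+1})\le r_{k+1}\le r_k^2$.

The choice $r_k=2^{-2^k}$ is always allowed. With exact values one may take $r_k=\min\{\varphi(x_k),1/2\}$, and then $x_{k+1}$ is a function of $x_k$ alone.

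Trying all formulas in turn is the idea of Levin's universal search [17]. The search ends because all rational points of $Q$ are candidates. What has to be proved is that its length stays bounded as $r\to0$.

### Behavior of the method

An example explains the argument. Suppose that, up to an unknown translation, $\varphi(x)=\max\{|x_2-g(x_1)|,|x_1|^{10}\}$ with $g(0)=0$. For fixed $x_1$, a Newton-type step in $x_2$ makes fast progress until it meets the floor of the valley. The height $|x_1|^{10}$ of the floor has then been measured, and a Newton-type step in $x_1$ can be applied to it. In general, progress in one variable may also slow down before any floor is reached. We shall see that the size of the slowdown can then be measured, and serves the same purpose.

In the next three lemmas we work in $\mathbb R^*$. We fix a positive infinitesimal $r$, a point $x^0$ with coordinates between $0$ and $1$ such that $\varphi(x^0)\le r$, and an internal function $\tilde\varphi$ with $|\tilde\varphi-\varphi|\le r^4$.

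The Newton-type step is Schröder's iteration for roots of unknown multiplicity [22],
$$N_h(y)=y-\frac{h(y)h'(y)}{h'(y)^2-h(y)h''(y)} .$$
It does not change when $h$ is multiplied by a nonzero constant, and it is $K$-definable when $h$ is.

**Lemma 3.1.**
*Let $h$ be $K$-definable and suppose that $h(\theta+t)\sim a\,t^\lambda$ near the level $\tau$, with $\theta,a\in K$, $\lambda\in\Lambda$ and $a\lambda\ne0$. Then the following hold for $t$ near the level $\tau$ and $y=\theta+t$.*

(i) $v(N_h(y)-\theta)>v(t)$.

(ii) *Let $\gamma>0$ be real, let $v(\delta)=v(t)+\gamma$, and let $c\ne0$. Let $P$ be a polynomial over $\mathbb R^*$ of degree at most two such that, for three distinct $k\in\mathbb Z$,*
$$P(y+k\delta)=c\,h(y+k\delta)(1+e_k),\qquad v(e_k)\ge3\gamma .$$
*Then $v(N_P(y)-N_h(y))\ge v(t)+\gamma$.*

**Proof.** The function $w(t)=h(\theta+t)/(at^\lambda)-1$ takes values in $\mathfrak m$ near the level $\tau$. By (3) applied to $w$, so do $tw'$ and $t^2w''$. Hence the vector
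$$V_h=\frac{\big(h(y),\,t\,h'(y),\,t^2h''(y)\big)}{a\,t^\lambda}$$
differs from $V_0=(1,\lambda,\lambda(\lambda-1))$ by an element of $\mathfrak m^3$. We have $N_h(y)=y-t\,\Phi(V_h)$, where $\Phi(X,Y,Z)=XY/(Y^2-XZ)$. At $V_0$ the denominator equals $\lambda$, so $\Phi$ is Lipschitz near $V_0$, and $\Phi(V_0)=1$. This proves (i).

Let $T$ be the Taylor polynomial of degree two of $h$ at $y$. By (3) for the third derivative, the polynomial $(P/c-T)/(at^\lambda)$ has $v\ge3\gamma$ at the three nodes. Inverting a real Vandermonde matrix gives
$$v\left(\frac{\delta^j\big(P^{(j)}(y)/c-h^{(j)}(y)\big)}{a\,t^\lambda}\right)\ge3\gamma,\qquad j=0,1,2 .$$
Multiplying by $(t/\delta)^j$, we see that all coordinates of $V_{P/c}-V_h$ have $v\ge\gamma$. This proves (ii). □

The second lemma provides a base point that carries no trace of the scale $r$. It is a special case of the lifting of the residue field in [6].

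**Lemma 3.2.**
*There is $\bar x\in x^0+\mathfrak m^n$ such that $v(a)=0$ for every nonzero $a\in K(\bar x)$.*

**Proof.** We choose the coordinates in turn, starting from $K(\emptyset)\subset\mathbb R$. Suppose that $K=K(\bar x_1,\dots,\bar x_{j-1})$ has the required property. If $x^0_j-\theta\in\mathfrak m$ for some $\theta\in K$, take $\bar x_j=\theta$. Otherwise take $\bar x_j=x^0_j$. In that case $v(\bar x_j-\theta)=0$ for all $\theta\in K$. By (1), for every $K$-definable $h$ the value $h(\bar x_j)$ is zero or has $v=0$. □

Fix such a point $\bar x$. For $x\in(\mathbb R^*)^j$, $0\le j\le n$, let $L(x)$ be the field of the values of all expressions at $(x^0,x)$. It consists of the numbers that can be computed from $x^0$, $x$ and $r$ with finitely many evaluations. We say that

- $x$ *succeeds* if some $z\in L(x)^n$ satisfies $z-x^0\in\mathfrak m^n$ and $\varphi(z)\le r^3$;
- $x$ *measures* $a$ if $a\in K(\bar x,x)$, $0<v(a)<\infty$, and $L(x)$ contains an element $\sim r^\sigma a$ for some $\sigma\in\Lambda$.

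The following lemma is the heart of the paper.

**Lemma 3.3.**
*Let $0\le j\le n$. Every $x\in(\bar x_1,\dots,\bar x_j)+\mathfrak m^j$ succeeds or measures some element.*

**Proof.** We use downward induction on $j$. For $j=n$, relation (5) gives $\varphi(x)\in\mathfrak m$. If $\varphi(x)\le r^3$, then $x$ succeeds. Otherwise $\tilde\varphi(x)\sim\varphi(x)$, and $x$ measures $\varphi(x)$.

Assume the assertion for $j+1$. Take $x\in(\bar x_1,\dots,\bar x_j)+\mathfrak m^j$ that does not succeed, and write $L=L(x)$, $K=K(\bar x,x)$ and $\xi=\bar x_{j+1}$. Choose a real $\gamma_0$ with $0<\gamma_0<v(x^0_{j+1}-\xi)$, and set $J=[\xi-r^{\gamma_0},\xi+r^{\gamma_0}]$.

*Step 1: finitely many functions are measured, with a common accuracy.* For each $y\in J$ the tuple $(x,y)$ succeeds or measures some element. Every element of $K(\bar x,x,y)$ has the form $h(y)$ with $h$ $K$-definable. So $J$ is covered by the countably many internal sets of the two forms
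$$\big\{y:\ \|E(x^0,x,y)-x^0\|\le r^{1/k},\ \ \varphi(E(x^0,x,y))\le r^3\big\},$$
$$\Big\{y:\ r^k\le|h(y)|\le r^{1/k},\ \ \Big|\frac{E(x^0,x,y)}{r^\sigma h(y)}-1\Big|\le r^{1/k}\Big\}.$$
Here $k$ is a positive integer, $\sigma\in\Lambda$, $h$ is $K$-definable, and $E$ is an $n$-tuple of expressions in the first case and a single expression in the second. By saturation, finitely many of these sets cover $J$.

A point $y\in L$ lies in no set of the first form, because $L(x,y)=L$ and $x$ does not succeed. We thus obtain pairs $(h_1,\sigma_1),\dots,(h_p,\sigma_p)$ and a rational $\gamma>0$ such that each $y\in L\cap J$ can be given a *color* $i\in\{1,\dots,p\}$ with
$$\gamma\le v(h_i(y))\le1/\gamma,\qquad r^{\sigma_i}h_i(y)(1+e)\in L\quad\text{for some } e \text{ with } v(e)\ge3\gamma . \tag{7}$$

*Step 2: the best approximated center.* Let $\Theta\subset K$ be a finite set containing $\xi$ and the sets given by Lemma 2.3 for $h_1,\dots,h_p$. Among the $\theta\in\Theta$ with $v(\theta-\xi)>\gamma_0$, fix one for which
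$$\tau=\sup_{y\in L}v(y-\theta)$$
is largest. Since $\xi$ is one of these points and $x^0_{j+1}\in L$, we have $\tau>\gamma_0$.

If $y\in L$ and $v(y-\theta)>\gamma_0$, then $y\in J$ and
$$v(y-\theta')\le\tau\qquad\text{for all}\quad\theta'\in\Theta. \tag{8}$$
Indeed, this follows from the choice of $\theta$ when $v(\theta'-\xi)>\gamma_0$. For the other $\theta'$ we have $v(y-\theta')\le\gamma_0$.

By Proposition 2.4(ii) there is $\tau_0\in[\gamma_0,\tau)$ such that $h_i(\theta+t)\sim a_it^{\lambda_i}$ on $A(\tau_0,\tau)$ for every $i$, with $a_i\in K$. Let $Y=L\cap(\theta+A(\tau_0,\tau))$, which is a subset of $J$. For each rational $s\in(\tau_0,\tau)$ choose $y_0\in L$ with $v(y_0-\theta)>s$, and put
$$y_l=y_0+l\,r^s,\qquad l=1,\dots,p+1 . \tag{9}$$
These points lie in $Y$, and $y_l-\theta\sim l\,r^s$.

If some point of $Y$ has a color $i$ with $\lambda_i=0$, then $x$ measures $a_i$ by (7), and we are done. So assume that $\lambda_i\ne0$ for all colors occurring on $Y$. For these colors $v(a_i)$ is finite, by (7). Each rational $s\in(\tau_0,\tau)$ satisfies $\gamma\le v(a_i)+\lambda_is\le1/\gamma$ for one of them. Hence $\tau<\infty$.

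*Step 3: Schröder steps near the level $\tau$.* Increase $\tau_0$ so that $\tau_0+\gamma>\tau$. By increasing it further, we may assume that for all these colors Lemma 3.1 holds on $A(\tau_0,\tau)$ and, by Proposition 2.4(ii),
$$N_{h_i}(\theta+t)-\theta\sim b_i\,t^{\beta_i}\quad\text{on }A(\tau_0,\tau),\qquad b_i\in K,\ \beta_i\in\Lambda .$$

Fix a rational $s\in(\tau_0,\tau)$ and consider the points (9). For each $l$, three of the $2p+1$ points $y_l+k\,r^{s+\gamma}$, $0\le k\le2p$, have the same color $i(l)$. Interpolate the three elements of $L$ supplied by (7) and apply Lemma 3.1(ii). This gives $z_l\in L$ with
$$v\big(z_l-N_{h_{i(l)}}(y_l)\big)\ge s+\gamma>\tau . \tag{10}$$
Two indices $l\ne l'$ have the same color $i(l)=i(l')$. Some color $i$ arises in this way for a sequence of rationals $s$ increasing to $\tau$. We fix it, restrict $s$ to that sequence, and write $N,b,\beta$ for $N_{h_i},b_i,\beta_i$.

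By the definition of $\tau$ we have $v(z_l-\theta)\le\tau$, and so $v(N(y_l)-\theta)\le\tau$ by (10). Together with Lemma 3.1(i), this gives
$$s<v(b)+\beta s\le\tau . \tag{11}$$
Letting $s$ tend to $\tau$ yields $v(b)=(1-\beta)\tau$. The first inequality in (11) then reads $(1-\beta)(\tau-s)>0$. Therefore $\beta<1$ and $0<v(b)<\infty$.

*Step 4: the obstruction is measured.* Fix one such $s$, with its indices $l,l'$. Suppose first that $\beta\ne0$. Then
$$N(y_l)-N(y_{l'})\sim\big(l^\beta-(l')^{\beta}\big)\,b\,r^{\beta s}.$$
By (11) this difference has finite $v\le\tau$. By (10), the element $z_l-z_{l'}$ of $L$ is equivalent to it under $\sim$. Since $\beta s\in\Lambda$, the tuple $x$ measures $(l^\beta-(l')^{\beta})b\in K$.

Suppose now that $\beta=0$. Then $v(b)=\tau$ and $N(y_l)-\theta\sim b$, so (10) gives
$$v\big(z_l-(\theta+b)\big)>\tau,\qquad v(z_l-\theta)=\tau>\gamma_0 .$$
Thus $z_l$ lies in $L\cap J$ and has a color $i'$. By (8) and Proposition 2.4(i), we have $h_{i'}(\theta+b)\sim h_{i'}(z_l)$. Since $h_{i'}(\theta+b)\in K$, relation (7) shows that $x$ measures this element. □

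We can now return to the real numbers.

**Theorem 3.4.**
*Assume* (H). *There are positive integers $M,d$ and a constant $C$, depending only on $\varphi$ and the fixed enumeration, such that the following hold for every $x_0\in Q$, all allowed choices of $r_k$, and all allowed evaluation errors.*

(i) *Each iteration accepts one of the first $M$ candidates. It therefore uses a bounded number of evaluations, arithmetic operations and rational powers of $r_k$.*

(ii) *The sequence $x_k$ stops at, or converges to, a solution $x^*$ of* (4), *and*
$$\|x_k-x^*\|\le C\,r_k^{1/M}\le C\,2^{-2^k/M}.$$

(iii) *With exact values and $r_k=\min\{\varphi(x_k),1/2\}$, one has*
$$\varphi(x_{k+1})\le\varphi(x_k)^2,\qquad\|x_{k+d}-x^*\|\le C\,\|x_k-x^*\|^2 .$$

**Proof.** (i) Suppose that for every $M$ there is an admissible triple for which none of the first $M$ candidates is accepted. The ultraproduct of these triples is an internal admissible triple $(x^0,r,\tilde\varphi)$. By Łoś's theorem, no candidate $z_i$ with $i\in\mathbb N$ is accepted for it.

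If $r\ge\rho$ for some real $\rho>0$, choose a rational point $z\in Q$ with $\varphi(z)\le\rho^2/4$, which is possible because $S\ne\emptyset$. Then $\tilde\varphi(z)\le r^2/2$. The point $z$ is a candidate with an index $i$ so large that $i\rho^{1/i}\ge1$. It satisfies (6), a contradiction.

So $r$ is infinitesimal, and $\varphi(x^0)\le r$. Apply Lemma 3.3 with $j=0$. By Lemma 3.2, no element $a$ of $K(\bar x)$ satisfies $0<v(a)<\infty$, so the empty tuple measures nothing. Hence it succeeds: there is a tuple of expressions whose value $z$ at $x^0$ satisfies $\varphi(z)\le r^3$ and $\|z-x^0\|\le r^\gamma$ for some real $\gamma>0$. The point $\Pi(z)$ is a candidate with an index $i\ge1/\gamma$, and $\tilde\varphi(\Pi(z))\le r^3+r^4\le r^2/2$. It satisfies (6), again a contradiction.

(ii) By (i) and (6), $\|x_{k+1}-x_k\|\le M r_k^{1/M}$. Since $r_{k+j}\le r_k^{2^j}$ and $r_k\le1/2$,
$$\sum_{j\ge0}\|x_{k+j+1}-x_{k+j}\|\le M\,r_k^{1/M}\sum_{j\ge0}2^{-(2^j-1)/M}.$$
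So the sequence has a limit, or a last term, $x^*$ satisfying the stated estimate. By continuity, $\varphi(x^*)=0$.

(iii) The first inequality follows from $\varphi(x_{k+1})\le r_k^2$. By (5) we have $r_k\le H\|x_k-x^*\|^\alpha$, and (ii) gives $\|x_{k+d}-x^*\|\le C\,r_k^{2^d/M}$. Choose $d$ with $\alpha2^d\ge2M$ and enlarge $C$. □

## 4. Lower bounds and a characterization of Hölder subregularity

A *deterministic method* is any rule that chooses each evaluation point as a function of the exact values obtained before. We call $f:[0,1]\to\mathbb R$ *regular* if it is $C^1$, has a zero, and satisfies $1/2\le f'\le2$. The equation $f(t)=0$ then has the residual $|f|$ and is subregular with $q=1$ and $\kappa=2$.

The following construction adapts the perturbation argument by which Brent, Winograd and Wolfe [3] bounded the order of root-finding methods.

**Proposition 4.1.**
*Consider a deterministic method that evaluates $f$ at points $t_1,t_2,\dots\in[0,1]$.*

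(i) *For every $\nu>1$ there are a regular globally subanalytic $f$ and a constant $C$ with $|f(t_k)|\ge\exp(-C\nu^k)$ for all $k$.*

(ii) *There are a regular $f$, definable from the globally subanalytic sets and the exponential function, and a constant $C$ with $|f(t_k)|\ge\exp(-Ck^3)$ for all $k$.*

**Proof.** Define $\omega:[-1,1]\to[-1,1]$ as follows. For (i), let $\omega(y)=y^{1/p}$, with $p\ge3$ odd and $p(\nu-1)^2>1$. For (ii), let $\omega(y)=\operatorname{sgn}(y)/(1+\log(1/|y|))$ and $\omega(0)=0$. In both cases $|y\omega'(y)|\le1$, and $y\omega'(y)\to0$ as $y\to0$.

For a power series $P$ put $\|P\|=\sum_i|P_i|2^i$. This norm is submultiplicative. If it is finite, then $yP(\omega(y))$ is $C^1$ on $[-1,1]$, and it and its derivative are bounded by $\|P\|$.

We construct the inverse of $f$, starting from $g_0(y)=\frac12+y$. Suppose that the method has received nonzero answers $y_1,\dots,y_k$ with $g_k(y_i)=t_i$. These determine $t_{k+1}$. Choose a polynomial $P_k$ with $P_k(\omega(y_i))=1/y_i$ for $i\le k$, taking $P_0=0$, and set $c_k=2^{-k-3}/(1+\|P_k\|)$. The two functions
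$$g_k(y)\qquad\text{and}\qquad g_k(y)+c_k\big(1-yP_k(\omega(y))\big)$$
agree at $y_1,\dots,y_k$ and differ by $c_k$ at $0$. Let $g_{k+1}$ be one of them with $|g_{k+1}(0)-t_{k+1}|\ge c_k/2$.

Together, all the perturbations change $g_0$ and $g_0'$ by at most $1/4$. So $3/4\le g_{k+1}'\le5/4$, and the range of $g_{k+1}$ contains $[0,1]$. We answer $y_{k+1}=g_{k+1}^{-1}(t_{k+1})$, which satisfies $|y_{k+1}|\ge c_k/3$.

The limit of the $g_k$ has the form $g(y)=c+yP(\omega(y))$, with $c\in[1/4,3/4]$ and $P$ analytic on $(-2,2)$. Hence $f=g^{-1}$ is regular on $[0,1]$ and definable as claimed, and $f(t_k)=y_k$ for all $k$. With $\ell_k=\max_{i\le k}\log(1/|y_i|)$ we have
$$\ell_{k+1}\le\max\big\{\ell_k,\ \log(1+\|P_k\|)+O(k)\big\}. \tag{12}$$
It remains to choose $P_k$. Write $\omega_i=\omega(y_i)$ and $\eta=\min_{i\le k}|\omega_i|$.

(i) Let $R(\zeta)=\prod_{i\le k}(1-\zeta/\omega_i)$, and let $T$ be the Taylor polynomial of degree $p-1$ of $1/R$ at $0$. Define $P_k$ by $1-\zeta^pP_k(\zeta)=R(\zeta)T(\zeta)$. Since $\|R\|\le3^k\prod_i|\omega_i|^{-1}$ and $\|T\|\le p(2k/\eta)^{p-1}$, relation (12) gives
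$$\ell_{k+1}\le\Big(1-\frac1p\Big)\ell_k+\frac1p\sum_{i\le k}\ell_i+O(k).$$
If $\ell_i\le C\nu^i$ for $i\le k$, the right-hand side is at most $C\nu^k\big(1+\frac1{p(\nu-1)}\big)+O(k)$. The factor in parentheses is less than $\nu$, so the induction closes for large $C$.

(ii) Here $\eta=1/(1+\ell_k)$ and $1/y_i=\Psi(\omega_i)$, where $\Psi(\zeta)=\pm\exp(\pm1/\zeta-1)$ for $\pm\operatorname{Re}\zeta>0$. Let $P_k$ be the Lagrange interpolant of $\Psi$ at the distinct $\omega_i$.

On the union of the discs of radius $\eta^2/2$ about these nodes we have $|1/\zeta|\le1/\eta+1$, and so $|\Psi|\le e^{1/\eta}$. Cauchy's formula on the boundary of this union bounds the divided differences of order $j$ by $k\,e^{1/\eta}(2/\eta^2)^j$. Newton's interpolation formula then gives $\|P_k\|\le k^2e^{1/\eta}(6/\eta^2)^k$. By (12),
$$\ell_{k+1}\le\ell_k+O\big(k\log(2+\ell_k)\big),$$
and $\ell_k\le Ck^3$ follows by induction for large $C$. □

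For a method and a residual, let $\mathcal N(\varepsilon)$ be the number of evaluations up to and including the first one at a point within distance $\varepsilon$ of $S$.

**Theorem 4.2.**
*For an o-minimal structure containing the globally subanalytic sets, the following assertions are equivalent.*

(i) *Every definable mapping with closed graph is, at each point of its graph, $[q]$-metrically subregular for some $q>0$.*

(ii) *For every $n$, the method of Section 3 has $\mathcal N(\varepsilon)=O(\log\log(1/\varepsilon))$ on each definable residual on $Q$ that has a zero.*

(iii) *Some deterministic method has $\mathcal N(\varepsilon)=o\big((\log(1/\varepsilon))^{1/3}\big)$ on the residual $|f|$ of each definable regular function $f$.*

**Proof.** (i) ⇒ (ii). By Proposition 2.1 the structure is polynomially bounded, so Theorem 3.4 applies. The iterates $x_1,x_2,\dots$ are evaluation points because of the test (6).

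(ii) ⇒ (iii). Take $n=1$.

(iii) ⇒ (i). If (i) fails, the exponential function is definable by Proposition 2.1. A method that uses $|f|$ is in particular a method that uses $f$, and the function given for it by Proposition 4.1(ii) is definable. Since $|f(t)|\le2d(t,S)$, we get $\mathcal N(\varepsilon)\ge c\,(\log(1/\varepsilon))^{1/3}$ for some $c>0$ and all small $\varepsilon$. □

**Remark 4.3.**
Proposition 4.1(i) shows that the rate $\log\log(1/\varepsilon)$ cannot be improved. It also shows that the work per step in Theorem 3.4 cannot be bounded in terms of $n$, $q$ and $\kappa$, for this or any other deterministic method. The function in Proposition 4.1(ii) is itself subregular with $q=1$, so the hypothesis has to bear on the class of problems and not only on the mapping at hand. That lower bound excludes every R-order greater than one, but it leaves room for slower superlinear rates. We do not know whether $\mathcal N(\varepsilon)=o(\log(1/\varepsilon))$ can be achieved for Hölder continuous, Hölder subregular residuals in every o-minimal structure.
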